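# The cost of removing sampling from gradient flow approximations for second degree nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driftless systems with time-invariant vector fields and degree of nonholonomy two are studied. The oscillating controllers of Grushkovskaya and Zuyev use only a command $a(x)$, the coordinate vector of a reference velocity in a frame of vector fields and brackets. They follow the reference flow if the command is sampled and held during each period $\varepsilon$. We ask whether some law $u=h(a(x(t)),t)$, independent of the system and of the reference flow, does the same without sampling. Accuracy is measured by the error in the mean velocity over one period.

No Lie bracket approximation of finite order succeeds: for the Brockett integrator with affine commands, the least limiting error at order $N$ is comparable to $1/N$. Among laws with amplitude $O(\varepsilon^{-1/2})$ and Lipschitz constant $O(K)$, where $\varepsilon^{-1/2}\le K\le\varepsilon^{-1}$, the least worst-case error over $C^2$-bounded data is comparable to $(1+\varepsilon^{3/2}K^2)^{-1}$. The laws attaining this bound are applied to asymptotic stabilization in the sense of classical solutions.

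## 1 Introduction

We study the control system
$$
\dot x=\sum_{k=1}^m u_kf_k(x),\qquad x\in D\subseteq\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}
$$
Let $S_1\subseteq\{1,\dots,m\}$, and let $S_2$ be a set of pairs of distinct indices with $|S_1|+|S_2|=n$. Denote by $\mathcal F(x)$ the matrix with columns $f_i(x)$, $i\in S_1$, and $[f_i,f_j](x)$, $(i,j)\in S_2$. A *command* $a:D\to\mathbb R^n$ prescribes the reference velocity
$$
v=\mathcal Fa=\sum_{S_1}a_if_i+\sum_{S_2}a_{ij}[f_i,f_j].
$$
If $\mathcal F$ is nonsingular, the command $a=-\gamma\mathcal F^{-1}\nabla P$ prescribes the gradient flow of a potential $P$.

Grushkovskaya and Zuyev [1] treat stabilization, tracking and obstacle avoidance with the single law
$$
h(a,t)=\sum_{S_1}a_ie_i+\sum_{S_2}\sqrt{2\omega_{ij}|a_{ij}|}\,\big(\operatorname{sign}(a_{ij})\cos(\omega_{ij}t)\,e_i+\sin(\omega_{ij}t)\,e_j\big), \tag{2}
$$
where the $\omega_{ij}$ are distinct positive integer multiples of $2\pi/\varepsilon$. The map $h$ contains no information about $f_k$ or $P$. Its argument is held at $a(x^0)$ during a period, and their analysis rests on the resulting expansion
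$$
x(\varepsilon)=x^0+\varepsilon v(x^0)+O(\varepsilon^{3/2}). \tag{3}
$$

Suppose that the current value $a(x(t))$ is used instead. By formulas (2.7) and (2.8) of [2], at points where all $a_{ij}\ne0$ the field $v$ in (3) is replaced by
$$
v+\frac12\sum_{S_2}\big((L_{f_i}a_{ij})f_j-(L_{f_j}a_{ij})f_i\big). \tag{4}
$$
The additional drift does not decrease with $\varepsilon$, and it involves derivatives that are not supplied to $h$. This raises the question of the present paper: *can another choice of $h$ restore (3) without sampling, and at what cost?*

The answer has three parts.

- The drift survives every approximation of finite order $N$. On the Brockett integrator, its least possible size is comparable to $1/N$. We find the exact constant in the limit of a wide range of commands (Theorem 1).
- The drift can be removed at the amplitude $O(\varepsilon^{-1/2})$ of (2), at the cost of a large Lipschitz constant $K$ of $h(\cdot,t)$. A remainder $o(\varepsilon)$ in (3), uniform over $C^2$-bounded data, is attainable exactly when $\varepsilon^{3/4}K\to\infty$. The remainder $O(\varepsilon^{3/2})$ is attainable exactly when $K$ is at least of order $1/\varepsilon$. All intermediate rates are determined (Theorem 2).
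- For $C^3$ systems and potentials with nonsingular $\mathcal F$, a sampling-free law gives descent of $P$ on a compact sublevel set and asymptotic stability of isolated minima (Theorem 3).

Earlier work is discussed in Section 2. The results are stated in Section 3 and illustrated with the unicycle in Section 4. Section 5 concludes, and the proofs occupy Appendices A–D.

### 1.1 Notations

- $e_k$ are the standard basis vectors, and $\|\cdot\|_1$ is the $L^1$ norm.
- $z^\perp=(-z_2,z_1)$ for $z\in\mathbb R^2$.
- $L_fy$ is the derivative of $y$ along $f$, and $[f,g]=L_fg-L_gf$.
- $e^{tf}$ is the flow of $f$.
- For a fixed pair $(i,j)\in S_2$, we write $y=a_{ij}$, $p=(L_{f_i}y,L_{f_j}y)$, and $f_c=c_1f_i+c_2f_j$ for $c\in\mathbb R^2$. The corresponding drift in (4) is $\frac12f_{p^\perp}$.

## 2 Related work

Open-loop approximation of Lie brackets by oscillating inputs was developed in [3, 4]. Sampling makes these inputs available for feedback design, both for degree two [1, 5] and for higher degrees [6, 7]. In [7], an expansion of type (3) is the standing assumption on the dithers.

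The closest work is [2]. It proves convergence of classical solutions for controls of type (2), provided that the additional drift is dominated by the gradient term and a remainder condition holds. The experiments in [8] show visibly different paths for the sampled and continuous implementations. Both papers examine a given family of controllers. Our lower bounds cover all laws within the stated size constraints, and our construction needs no domination condition.

Morin, Pomet and Samson [9] adapted oscillatory approximations to closed loops by using a homogeneous model of the given system. The feedbacks of Coron [10] and of Agrachev and Caponigro [11] are likewise designed for a known system and task. The transverse function approach [12] uses additional controller states.

Several of our tools have precedents. Producing derivatives of a measured function by brackets is the basis of extremum seeking [13, 14], and the sine–cosine pair used below comes from [15]. Shaping the dependence on an unknown parameter by polynomial or Fourier synthesis is an idea from ensemble control [16, 17]. Here that parameter is $p$. Lemma 2 is a variant of high-order product formulas for commutators, cf. [18].

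## 3 Sampling-free laws for second degree systems

### 3.1 Definitions and assumptions

**Definition 1.** A *law of period $\varepsilon$* is a locally bounded map $h:\mathbb R^n\times\mathbb R\to\mathbb R^m$ that is continuous in $a$, and measurable and $\varepsilon$-periodic in $t$. On a given set of commands, its *amplitude* is $\sup\|h\|$. Its *sensitivity* is its Lipschitz constant in $a$, taken uniformly in $t$. A *classical solution* is a Carathéodory solution of (1) with $u=h(a(x(t)),t)$.

Let $\mathcal B_L$ be the class of data $(f_1,\dots,f_m,a)$ that are $C^2$ on $\mathbb R^n$ and bounded by $L$ together with their first and second derivatives. No rank condition is imposed. Data on a domain are treated by a cutoff outside a compact set. The *defect* of a law is
$$
E_L(h)=\sup\Big\|\frac{x(\varepsilon)-x(0)}{\varepsilon}-v(x(0))\Big\|,
$$
where the supremum is over all data in $\mathcal B_L$ and all classical solutions.

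The lower bounds need only the following tests.

**Definition 2.** Fix a compact interval $J$ of length $|J|>0$ and a number $\ell>0$. Let $J'$ be the closed $1$-neighborhood of $J$. Write $x=(\xi,x_3)\in\mathbb R^2\times\mathbb R$ and consider the Brockett integrator
$$
\dot\xi=u,\qquad \dot x_3=\tfrac12\,\xi^\perp\cdot u,\qquad x(0)=0, \tag{5}
$$
with $S_1=\{1,2\}$ and $S_2=\{(1,2)\}$, so that $[f_1,f_2]=e_3$. The *test commands* are
$$
a(x)=(0,0,b+p\cdot\xi),\qquad b\in J,\quad \|p\|\le\ell .
$$
We put $H(y,t)=h((0,0,y),t)$ and define $e(h)=\sup\|x(\varepsilon)/\varepsilon-be_3\|$ over all tests.

If $\varepsilon$ times the amplitude of $H$ on $J'$ is small, the test solutions stay in the unit ball during one period. A cutoff then gives $e(h)\le E_L(h)$ for all $L\ge L_0(J,\ell)$.

### 3.2 Approximations of finite order

A family $h^\varepsilon$ of laws of period $\varepsilon$ has *order $N$* if
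$$
\sup_t\|H^\varepsilon(\cdot,t)\|_{C^N(J')}=o\big(\varepsilon^{-N/(N+1)}\big)\quad\text{as }\varepsilon\to0 .
$$
This condition makes the Chen–Fliess remainder after the terms of length $N$ equal to $o(\varepsilon)$. It includes the usual scaling $\varepsilon^{-1+1/N}$ for brackets of length $N$. Law (2) has order $2$ if $0\notin J'$.

**Theorem 1.** *Let $N\ge2$, and let $d$ be the largest odd integer less than $N$. Every family of order $N$ satisfies*
$$
\liminf_{\varepsilon\to0}e(h^\varepsilon)\ge\frac{\ell}{2(d+\ell/|J|)} .
$$
*There is a family of order $N$, independent of $J$, with $\limsup_{\varepsilon\to0}e(h^\varepsilon)\le \ell/(2d)$.*

For the customary form of oscillating controllers, the obstruction also applies to whole trajectories.

**Corollary 1.** *Let $H^\varepsilon(y,t)=\sum_k c_k^\varepsilon(t)\phi_k(y)$ be a finite sum. Assume that the maps $\phi_k$ are independent of $\varepsilon$ and smooth on $J'$, and that the $\varepsilon$-periodic scalar dithers satisfy $\sup|c^\varepsilon_k|=O(\varepsilon^{-\varkappa})$ with $\varkappa<1$. Then, for some test command, the classical solutions do not converge uniformly on $[0,1]$ to the reference trajectory $bte_3$.*

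Both statements are proved in Appendix B.

### 3.3 The sharp relation between accuracy and sensitivity

The main result puts no restriction on higher derivatives of the law.

**Theorem 2.**

I) *Let $0<\varepsilon\le1$ and $\varepsilon^{-1/2}\le K\le\varepsilon^{-1}$. There is a smooth law $h$ of period $\varepsilon$, vanishing for $t$ near $\varepsilon\mathbb Z$, such that*
$$
\|h(a,t)\|\le C(1+\|a\|)\,\varepsilon^{-1/2},\qquad \|h(a,t)-h(a',t)\|\le CK\|a-a'\|,
$$
$$
E_L(h)\le\frac{C_L}{1+\varepsilon^{3/2}K^2}\quad\text{for every }L>0 .
$$
*The law depends only on $m,S_1,S_2,\varepsilon,K$. The constant $C$ depends only on $m,S_1,S_2$, and $C_L$ depends also on $L$.*

II) *For every $C_0\ge1$ there is $c=c(J,\ell,C_0)>0$ with the following property. If $H$ has amplitude at most $U$ and sensitivity at most $K$ on $J'$, where $0<U\le K\le C_0/\varepsilon$, then*
$$
e(h)\ge\frac{c}{1+\varepsilon^2UK^2}.
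$$

The proof is in Appendix C.

For $U$ of order $\varepsilon^{-1/2}$ the two bounds match. With $K=\varepsilon^{-\varkappa}$, the least defect is of order $1$ for $1/2\le\varkappa\le3/4$, and of order $\varepsilon^{2\varkappa-3/2}$ for $3/4\le\varkappa\le1$. The choice $\varkappa=1$ restores (3). Sampling gives the same accuracy with sensitivity $O(\varepsilon^{-1/2})$ away from $a_{ij}=0$.

By the discrete Grönwall inequality, the classical solutions in part I stay within $C_{L,T}/(1+\varepsilon^{3/2}K^2)$ of the reference trajectory on $[0,T]$.

**Remark 1.** The lower bounds persist, up to a constant factor, if a law must work for all systems but only for gradient commands. Indeed, let $J\subset(0,\infty)$, and replace $x_3$ near the origin by $\tilde x_3=x_3/(b+p\cdot\xi)$. In the new coordinates, the test velocity is $-\nabla P$ with $P=-\tilde x_3$. The proofs use only the error in $\xi$, which is unchanged, and the error in $x_3$ at $p=0$, which is divided by $b$.

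### 3.4 Stabilization problem

Convergence to a minimum requires an error that vanishes with the command.

**Theorem 3.** *For every $L\ge1$ there is $C>0$ such that the following holds for all small $\varepsilon>0$. There exist a continuous law $h$ of period $1$, Lipschitz in $a$, with $\|h(a,t)\|\le C\sqrt\varepsilon\,\|a\|$, and a continuous function $\tau:\{0<\|a\|\le L\}\to(0,\varepsilon]$, such that*
$$
\|x(1)-x^0-\tau(a^0)\,v(x^0)\|\le C\sqrt\varepsilon\,\tau(a^0)\|a^0\| \tag{6}
$$
*for all data in $\mathcal B_L$ and all $x(0)=x^0$ with $a^0=a(x^0)\ne0$.*

*In particular, let $f_k,P\in C^3(D)$, let $\mathcal F$ be nonsingular, and let $a=-\gamma\mathcal F^{-1}\nabla P$ with $\gamma>0$. Assume that $\mathcal L=\{x\in D:P(x)\le P_0\}$ is compact. If $L$ is large enough and then $\varepsilon$ is small enough, we have:*

- *every classical solution with $x(0)\in\mathcal L$ remains in $D$, the sequence $P(x(k))$, $k=0,1,\dots$, is nonincreasing, and $\nabla P(x(t))\to0$;*
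- *every local minimizer in the interior of $\mathcal L$ that is an isolated critical point is asymptotically stable.*

The proof is in Appendix D. If $D$ is the free space and $P$ is a navigation function, the first assertion gives collision-free motion toward the critical set.

## 4 Examples

Take the unicycle, with $f_1=(\cos x_3,\sin x_3,0)^\top$, $f_2=e_3$ and $f_3=[f_1,f_2]$. The matrix $\mathcal F$ is orthogonal, so
$$
(a_1,a_2,a_{12})=-\gamma(L_{f_1}P,L_{f_2}P,L_{f_3}P).
$$

*The drift for a quadratic potential.* For $P=\|x-x^*\|^2$ one finds $p=(0,a_1)$. The field (4) is then $\frac12a_1f_1+a_2f_2+a_{12}f_3$. Removing sampling from (2) halves the forward component but leaves a descent direction. This is consistent with the similar behavior of the two types of solutions in the simulations of [1].

*A law tailored to one system.* The relations $[f_1,f_3]=0$ and $[f_2,f_3]=f_1$ give $L_{f_1}a_{12}=L_{f_3}a_1$, and therefore
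$$
-\gamma\nabla P=a_2f_2+[f_1,a_{12}f_2]-[[f_1,f_2],a_1f_2].
$$
By the commutator construction in Appendix A, a family of order $3$ follows every smooth gradient flow of the unicycle. Thus the requirement "for all systems" in Remark 1 cannot be dropped.

## 5 Conclusion

For second degree systems and laws independent of the data, holding the command during a period cannot be replaced by averaging of any finite order. It can be replaced by a rapidly oscillating dependence on the command, and Theorem 2 determines the required sensitivity up to constant factors.

Apart from Corollary 1, the lower bounds concern the one-period expansion. They do not exclude convergence of trajectories through effects that accumulate over many periods. Theorem 3 does not recover the exponential rate of the sampled controller. Time-varying data and higher degrees of nonholonomy are not treated.

## A Auxiliary results

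System (1) has no drift term, so a monotone reparametrization of a control stage does not change the state at its end. A stage can also be run backward, which inverts its end map. Hence any finite sequence of smooth stages can be fitted into a prescribed time interval, with a law that is smooth in $t$ and vanishes near the junctions.

We use the standard commutator construction. For smooth fields, an iterated group commutator of their flows with time step $\varepsilon^{1/k}$ equals $x+\varepsilon Z(x)+O(\varepsilon^{1+1/k})$, where $Z$ is the corresponding bracket of length $k$. For $k=2$, bounds in $C^2$ suffice. Consequently, every Lie polynomial $V$ of degree at most $N$ in fields $\phi(a(x))f_i(x)$, with fixed smooth functions $\phi$, is realized by a family of order $N$:
$$
x(\varepsilon)=x^0+\varepsilon V(x^0)+o(\varepsilon).
$$

Both lower bounds come from the next lemma. It says that a loop whose area depends on $b$ must respond to a slope $p$ by a displacement along $p^\perp$.

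For a test command, put $X(b,p)=\xi(\varepsilon)$. Given a smooth probability density $\varphi$ supported in $J$, define
$$
M(\rho)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_J\varphi(b)\,\omega^\perp\cdot X(b,\rho\omega)\,db\,d\vartheta,\qquad\omega=(\cos\vartheta,\sin\vartheta).
$$
We use only those $|\rho|\le\ell$ for which $b+p\cdot\xi$ stays in $J'$. The function $M$ is odd, and $|M(\rho)|\le\varepsilon e(h)$.

**Lemma 1.** *If $H$ is $C^1$ in $y$ and $\|H_y\|\le K$ on $J'$, then*
$$
M'(0)\ge\frac\varepsilon2\Big(1-e(h)\big(\|\varphi'\|_1+\varepsilon K\big)\Big).
$$

*Proof.* For $p=0$ we have $\xi^0(t)=\int_0^tH(b,s)\,ds$, and the final value of $x_3$ is
$$
Z(b)=\frac12\int_0^\varepsilon(\xi^0)^\perp\cdot\dot\xi^0\,dt .
$$
Differentiating $\dot\xi=H(b+\rho\,\omega\cdot\xi,t)$ at $\rho=0$ gives $\partial_\rho X=\int_0^\varepsilon(\omega\cdot\xi^0)\,\partial_b\dot\xi^0dt$. Averaging over $\omega$, we obtain
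$$
M'(0)=\frac12\int_J\varphi\int_0^\varepsilon(\xi^0)^\perp\cdot\partial_b\dot\xi^0\,dt\,db .
$$
Integration by parts in $t$ shows that the inner integral equals
$$
Z'(b)+\tfrac12X(b,0)^\perp\cdot\partial_bX(b,0).
$$
Here $\|X(b,0)\|\le\varepsilon e(h)$ and $\|\partial_bX(b,0)\|\le\varepsilon K$. Since $|Z(b)-\varepsilon b|\le\varepsilon e(h)$, we also have $\int\varphi Z'=-\int\varphi'Z\ge\varepsilon-\varepsilon e(h)\|\varphi'\|_1$. ∎

**Lemma 2.** *There is a finite word $W$ in letters $A(\kappa\lambda)^{\pm1}$ and $B(\kappa\lambda)^{\pm1}$, with a fixed real number $\kappa$ in each letter, which has the following properties.*

1. *It reduces to the empty word when all $A$-letters, or all $B$-letters, are deleted.*
2. *For all analytic matrix functions $A(\lambda)=I+\lambda A_1+\cdots$ and $B(\lambda)=I+\lambda B_1+\cdots$,*
$$
W(\lambda)=\exp\big(\lambda^2(B_1A_1-A_1B_1)\big)+O(\lambda^7).
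$$

*Proof.* Take the free Lie algebra with generators $\mathsf A_k,\mathsf B_k$ of weight $k=1,\dots,6$, and factor out all terms of weight above $6$. Let $G$ be the corresponding simply connected nilpotent group. Let $G_0$ be the subgroup generated by the elements $\exp\sum_k\kappa^k\mathsf A_k$ and $\exp\sum_k\kappa^k\mathsf B_k$, $\kappa\in\mathbb R$.

By the Vandermonde determinant, sums of six points of the curve $(\kappa,\dots,\kappa^6)$ cover an open set. Hence $G_0$ maps onto $G/[G,G]=\mathbb R^{12}$. A subgroup of a nilpotent group with this property is the whole group. Therefore some word $W_0$ represents $\exp[\mathsf B_1,\mathsf A_1]$. Substituting the Taylor terms of $\log A(\lambda)$ and $\log B(\lambda)$ for the generators proves property 2 for $W_0$.

Let $W_A$ and $W_B$ be the subwords of $W_0$ formed by its $A$-letters and its $B$-letters. Property 2 with $B\equiv I$, or with $A\equiv I$, shows that both equal $I+O(\lambda^7)$. The word $W=W_0W_A^{-1}W_B^{-1}$ has both properties. ∎

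## B Proofs of Theorem 1 and Corollary 1

*Step 1. We prove the lower bound by showing that $M$ is almost a polynomial.*

Choose $\mu\ge\varepsilon\sup_t\|H^\varepsilon\|_{C^N(J')}$ with $0<\mu^{N+1}=o(\varepsilon)$. The substitutions $\xi=\mu\zeta$ and $t=\varepsilon s$ give
$$
\zeta'=\tilde H(b+\mu p\cdot\zeta,s),\qquad\|\tilde H\|_{C^N}\le1 .
$$
Thus $\zeta(1)$ has uniformly bounded derivatives up to order $N$ in the small parameter $\mu p$. It follows that $X(b,p)$ differs by $O(\mu^{N+1})=o(\varepsilon)$ from its Taylor polynomial of degree $N-1$ in $p$.

Consequently $M=\Pi+o(\varepsilon)$ on $[-\ell,\ell]$, where $\Pi$ is an odd polynomial of degree at most $d$ with $\Pi'(0)=M'(0)$. Bernstein's inequality [19] states that $|\Pi'(0)|\le(d/\ell)\max_{[-\ell,\ell]}|\Pi|$. Lemma 1 now gives
$$
1-e(h^\varepsilon)\big(\|\varphi'\|_1+\mu\big)\le\frac{2d}{\ell}\,e(h^\varepsilon)+o(1).
$$
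Since $\|\varphi'\|_1$ can be taken arbitrarily close to $2/|J|$, the lower bound follows.

*Step 2. We show that every monomial in $p$ of degree at least two can be generated.*

Say that a field $Y$ has *grade $k$* if, for every polynomial $\chi$, the field $\chi(y)Y$ is a Lie polynomial of degree at most $k$ in fields $\phi(y)f_i$ with polynomial $\phi$. The expression must be independent of the data. Put
$$
Y*Z=(L_Yy)Z+(L_Zy)Y .
$$
The identity $[Y,\psi(y)Z]-[\psi(y)Y,Z]=\psi'(y)\,Y*Z$ shows that grades add under $*$. Direct expansion gives $L_{Y*Z}\,y=2(L_Yy)(L_Zy)$ and
$$
4(L_Vy)(L_Yy)Z=3(V*Y)*Z-(V*Z)*Y-(Y*Z)*V .
$$
Take for $V$ a $*$-product of $k-1$ of the fields $f_1,f_2$, and take $Y,Z\in\{f_1,f_2\}$. We conclude that a monomial in $p$ of degree $k\ge2$, multiplied by $f_1$ or $f_2$, has grade $k+1$.

*Step 3. We construct the extremal family.*

Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
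$$
R(\rho)=(-1)^{(d-1)/2}\,\frac{\ell\,T_d(\rho/\ell)}{d\rho}.
$$
This is an even polynomial with $R(0)=1$ and $|\rho R(\rho)|\le\ell/d$ on $[-\ell,\ell]$. By Step 2,
$$
a_1f_1+a_2f_2+\tfrac12\big([yf_1,f_2]+[f_1,yf_2]\big)-\tfrac12\big(1-R(\|p\|)\big)f_{p^\perp}
$$
is a Lie polynomial of degree at most $d+1\le N$. It equals $v+\frac12R(\|p\|)f_{p^\perp}$. At the origin of (5), the last term has norm at most $\ell/(2d)$. The commutator construction completes the proof of Theorem 1.

*Step 4. We pass from one period to trajectories.*

In Corollary 1, choose $N\ge2$ with $N/(N+1)>\varkappa$. The Chen–Fliess expansion gives $x(\varepsilon)=\varepsilon V_\varepsilon(b,p)+o(\varepsilon)$ uniformly over the tests. Here $V_\varepsilon$ belongs to a fixed finite-dimensional space of smooth maps on $J\times\{\|p\|\le\ell\}$.

From a general point $x$ near the origin with $b+p\cdot\xi\in J$, equations (5) give the increment
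$$
\varepsilon\,\mathcal F(x)V_\varepsilon(b+p\cdot\xi,p)+o(\varepsilon).
$$
Put $\nu_\varepsilon=\max(1,\sup\|V_\varepsilon\|)$. Then $\varepsilon\nu_\varepsilon\to0$, because one-period displacements tend to zero. Along a subsequence, $V_\varepsilon/\nu_\varepsilon\to V$ and $\nu_\varepsilon\to\nu\in[1,\infty]$. The iterates form a convergent Euler scheme with step $\varepsilon\nu_\varepsilon$ for the field $\mathcal F(x)V(b+p\cdot\xi,p)$.

If $\nu=\infty$, then $V(b,p)\ne0$ for some test with $b$ interior to $J$. Its solutions move a fixed distance in a time tending to zero.

If $\nu<\infty$, Theorem 1 gives a test with interior $b$ and $\nu V(b,p)\ne be_3$. Its solutions converge, on a short time interval, to a curve with the wrong initial velocity. Either case proves the corollary. ∎

## C Proof of Theorem 2

*Step 1. We prove part II by estimating the second-order remainder of $M$.*

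Put $\mu=\varepsilon U$ and $\Lambda=\varepsilon K$, so that $\mu\le\Lambda\le C_0$. We use only tests with $\rho=\|p\|\le\min(\ell,1/C_0)$, whose solutions keep $y$ in $J'$. Extend $H$ constantly beyond $J'$ and mollify it in $y$. This preserves both bounds and changes these solutions arbitrarily little, so we may assume that $H$ is smooth in $y$.

Let $g=p\cdot\xi(t)$ and $g^0=p\cdot\xi^0(t)$, regarded as functions of $b$. Since $1+g_b=\exp\int_0^tp\cdot H_y\,ds$, we have
$$
|g|\le\rho\mu,\qquad|g_b|\le2\rho\Lambda,\qquad|g-g^0|\le\rho^2\mu\Lambda .
$$
Suppressing $t$, we write
$$
\begin{aligned}
H(b+g)&-H(b)-g^0H_y(b)=(g-g^0)H_y(b)\\
&+\int_0^1g\Big(\partial_b\big[H(b+sg)-H(b)\big]-s\,g_bH_y(b+sg)\Big)ds .
\end{aligned}
$$
Multiply by $\varphi(b)$, integrate in $b$, and move $\partial_b$ onto $\varphi g$. The result has norm at most $K\rho^2\mu(5\Lambda+\mu\|\varphi'\|_1)$. Integration in $t$ and averaging over directions yield
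$$
|M(\rho)-\rho M'(0)|\le(5+\|\varphi'\|_1)\,\rho^2\mu\Lambda^2 .
$$
Put $Q=\varepsilon^2UK^2=\mu\Lambda^2/\varepsilon$. By Lemma 1,
$$
e(h)\ge\frac\rho2\big(1-C_1e(h)\big)-C_2\rho^2Q,
$$
where $C_1,C_2$ depend only on $J$ and $C_0$. Either $e(h)\ge1/(2C_1)$, or the choice $\rho=\min\{\ell,1/C_0,1/(8C_2Q)\}$ gives $e(h)\ge\rho/8$. This proves part II.

In the remaining steps, all $O$-estimates are uniform over $\mathcal B_L$, the initial point, $\varepsilon$ and $K$.

*Step 2. We reduce part I to cancelling the drift, and we decompose the drift into scales.*

During the first half of the period, use the commutator construction for
$$
\sum_{S_1}a_if_i+\frac12\sum_{S_2}\big([a_{ij}f_i,f_j]+[f_i,a_{ij}f_j]\big).
$$
This field equals (4). The amplitude is at most $C(1+\|a\|)\varepsilon^{-1/2}$, the sensitivity is at most $C\varepsilon^{-1/2}$, and the remainder is $O(\varepsilon^{3/2})$. For $K\le\varepsilon^{-3/4}$ nothing more is needed. Otherwise put
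$$
\delta=\varepsilon^{-3/2}K^{-2}\in[\sqrt\varepsilon,1].
$$
It remains to produce, for each pair $(i,j)\in S_2$ in turn, the displacement $-\frac\varepsilon2f_{p^\perp}+O(\varepsilon\delta)$. Fix a pair and identify $\mathbb R^2$ with the plane of the inputs $(u_i,u_j)$.

Choose an even function $\beta\in C_c^\infty(-1,1)$ with integral $1$, and let $\hat\beta(z)=\int\beta(s)\cos(sz)\,ds$. The function $2\beta(2s)-\beta(s)$ is even and has integral zero, so it is the second derivative of an even function in $C_c^\infty(-1,1)$. Hence
$$
\psi(z)=\frac{\hat\beta(z/2)-\hat\beta(z)}{z^2}
$$
is also the Fourier transform of such a function. For $z\in\mathbb R^2$, set
$$
\Phi(z)=\hat\beta(z_1)\hat\beta(z_2),\qquad 
G(z)=\big(z_1\psi(z_1)\hat\beta(z_2/2),\ \hat\beta(z_1)\,z_2\psi(z_2)\big).
$$
Then $z\cdot G(z)=\Phi(z/2)-\Phi(z)$. The symmetric matrix $\Sigma(z)=-\frac12\big(z^\perp G^\top+G(z^\perp)^\top\big)$ therefore satisfies
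$$
\Sigma(z)z=-\tfrac12\big(\Phi(z/2)-\Phi(z)\big)z^\perp. \tag{7}
$$

Each entry of $z^\perp G^\top$ is a product of a real function of $z_1$ and a real function of $z_2$ of equal parity. Both factors are Fourier transforms of smooth functions supported in $(-1,1)$. Thus there is a finite decomposition
$$
\Sigma(z)=\sum_l\Gamma_l(z)\,c_lc_l^\top,\qquad 
\Gamma_l(z)=\iint\beta_{1,l}(s_1)\beta_{2,l}(s_2)\cos(s\cdot z)\,ds, \tag{8}
$$
with $c_l\in\{e_1,e_2,e_1+e_2\}$ and real $\beta_{1,l},\beta_{2,l}\in C_c^\infty(-1,1)$.

*Step 3. We define a control block for one term of (8) at one scale $\rho$.*

Drop the index $l$. Let $0<\mu\le\min(1,\rho)$, and put
$$
\eta=\rho\mu,\qquad\alpha=\sqrt{\varepsilon\eta},\qquad\Lambda=\alpha/\eta .
$$
Assume that $\alpha\le1$ and $\Lambda\le1$. For $\kappa\in\mathbb R$, define two maneuvers by three successive controls each:
$$
\begin{array}{llll}
\mathcal A(\kappa):&\ \ \mu e_1,&\ -\mu e_1+\kappa\alpha\beta_1(s)\cos(y/\eta)\,c,&\ \ \mu e_1;\\[2pt]
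\mathcal B(\kappa):&-\mu e_2,&\ \ \ \ \mu e_2+\kappa\alpha\beta_2(s)\sin(y/\eta)\,c,&-\mu e_2 .
\end{array}
$$
The outer stages last one time unit, and the middle stage runs over $s\in[-1,1]$. Only the current value of $y$ is used.

The *block* executes the word $W$ of Lemma 2 from right to left, with these maneuvers and their reversals as letters. We shall prove that it maps $x^0$ to
$$
x^0+\varepsilon\,\Gamma(p/\rho)\,(c\cdot p)\,f_c(x^0)+O\big(\alpha\mu+\alpha^2+\varepsilon\mu+\varepsilon\rho\Lambda^5\big), \tag{9}
$$
where $p=p(x^0)$.

*Step 4. We reduce the block to a scalar equation.*

Let $\Psi^1_s=e^{-\mu sf_i}$ and $\Psi^2_s=e^{\mu sf_j}$. The substitution $x=\Psi_s^1(z)$ shows that $\mathcal A(\kappa)$ is the flow over $[-1,1]$ of
$$
z'=\kappa\alpha\beta_1(s)\cos\big(y(\Psi^1_sz)/\eta\big)\,\big(D\Psi^1_s(z)\big)^{-1}f_c(\Psi_s^1z). \tag{10}
$$
The same holds for $\mathcal B(\kappa)$ with $\beta_2$, $\sin$ and $\Psi^2_s$.

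Throughout the word, $z=x^0+O(\alpha)$. Hence the vector factor in (10) equals $f_c(x^0)+O(\mu+\alpha)$. Let $\zeta$ be the accumulated integral of the scalar factor, and put $q=c\cdot p$. For $\nu=1,2$ we obtain
$$
z=x^0+\zeta f_c(x^0)+O(\alpha\mu+\alpha^2),\qquad 
y(\Psi^\nu_sz)=y(\Psi^\nu_sx^0)+q\zeta+O(\alpha\mu+\alpha^2).
$$
Put $\phi_\nu(s)=y(\Psi^\nu_sx^0)/\eta$. Since $\Lambda\le1$, Grönwall's inequality shows that $\zeta$ differs by $O(\alpha\mu+\alpha^2)$ from the function $\bar\zeta$ obtained by executing the same word with the equations
$$
\bar\zeta'=\kappa\alpha\beta_1\cos(\phi_1+q\bar\zeta/\eta),\qquad
\bar\zeta'=\kappa\alpha\beta_2\sin(\phi_2+q\bar\zeta/\eta), \tag{11}
$$
starting at zero. By Taylor's formula,
$$
\phi_1=\frac{y(x^0)}\eta+\frac{-sp_1+\mu r_1(s)}\rho,\qquad
\phi_2=\frac{y(x^0)}\eta+\frac{sp_2+\mu r_2(s)}\rho, \tag{12}
$$
where $r_1,r_2$ are uniformly bounded in $C^1[-1,1]$.

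*Step 5. We estimate the scalar equation by means of $2\times2$ matrices.*

Put $\theta=q\bar\zeta/\eta$ and $\lambda=\Lambda q$. Then $\theta=2\arg w$, where $w\in\mathbb C\cong\mathbb R^2$ starts at $1$ and solves the real-linear equations
$$
w'=\tfrac{\mathrm i}2\kappa\lambda\beta_1e^{-\mathrm i\phi_1}\,\overline w,\qquad 
w'=-\tfrac12\kappa\lambda\beta_2e^{-\mathrm i\phi_2}\,\overline w,
$$
respectively. Denote their real transition matrices by $A(\kappa\lambda)$ and $B(\kappa\lambda)$. They extend to entire functions of $\lambda$. A direct computation shows that $B_1A_1-A_1B_1$ is multiplication by $\frac{\mathrm i}2\Gamma^*$, where
$$
\Gamma^*=\iint\beta_1(s_1)\beta_2(s_2)\cos\big(\phi_2(s_2)-\phi_1(s_1)\big)\,ds .
$$

Let $\sigma=\min(1,\rho/\|p\|)$, and choose $\nu$ with $|p_\nu|$ maximal. By (12), the inequality $\mu\le\rho$, and one integration by parts,
$$
\sup_s\Big|\int_{-1}^s\beta_\nu e^{-\mathrm i\phi_\nu}\Big|=O(\sigma).
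$$
For a matrix equation $Y'=\lambda N'(s)Y$ with $Y(-1)=I$ and $N(-1)=0$, we have
$$
Y(1)-I=\lambda N(1)Y(1)-\lambda^2\int_{-1}^1NN'Y\,ds .
$$
Thus, on any fixed disc of complex $\lambda$, all letters of one of the two types equal $I+O(\sigma)$, and the other letters are bounded.

By property 1 of Lemma 2, $W(\lambda)=I+O(\sigma)$ on this disc. Also $\Gamma^*=O(\sigma)$. The difference $W(\lambda)-\exp(\lambda^2(B_1A_1-A_1B_1))$ is therefore $O(\sigma)$, and by property 2 it has a zero of order at least seven. The Schwarz lemma bounds it by $O(\sigma|\lambda|^7)$.

For real $\lambda$, it follows that the final value of $\theta$ is
$$
\theta=\lambda^2\Gamma^*+O(\sigma|\lambda|^7).
$$
Indeed, when the matrix error bound is below $1/2$, continuity in $\lambda$ selects the correct branch of the argument. Otherwise the formula holds because $\theta$ and $\lambda^2\Gamma^*$ are bounded. Since $\eta\Lambda^2=\varepsilon$, we get
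$$
\bar\zeta=\varepsilon q\Gamma^*+O(\varepsilon\sigma\Lambda^5q^6)=\varepsilon q\Gamma^*+O(\varepsilon\rho\Lambda^5).
$$
The case $q=0$ follows from the first equality by continuity in the parameter $q$ of (11).

Finally, put $r(s)=r_2(s_2)-r_1(s_1)$. By (12),
$$
\Gamma^*-\Gamma(p/\rho)=\operatorname{Re}\iint\beta_1\beta_2\big(e^{\mathrm i\mu r/\rho}-1\big)\,e^{\mathrm is\cdot p/\rho}\,ds .
$$
The compactly supported factor in front of $e^{\mathrm is\cdot p/\rho}$ has gradient $O(\mu/\rho)$. Integration by parts gives $\|p\|\,|\Gamma^*-\Gamma(p/\rho)|=O(\mu)$. This proves (9).

*Step 6. We combine the scales and verify the bounds of part I.*

Let $k_*$ be the largest integer with $2^{k_*}\le\delta^{-2}$. For $k=0,\dots,k_*$, run the blocks for all terms of (8) with
$$
\rho_k=2^k\delta,\qquad\mu_k=2^{-k/2}\sqrt\varepsilon .
$$
Then
$$
\alpha_k=2^{k/4}\delta^{1/2}\varepsilon^{3/4},\qquad\Lambda_k=2^{-k/4}\varepsilon K,
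$$
and the assumptions of Step 3 hold.

Give each block of scale $k$ the duration $c_0\varepsilon2^{-k/4}$, where $c_0>0$ is small enough for all blocks of all pairs to fit into half a period. Since $\delta\ge\sqrt\varepsilon$, we have $\mu_k,\alpha_k\le2^{-k/4}\sqrt\varepsilon$. The amplitude is therefore at most $C\varepsilon^{-1/2}$. The sensitivity is at most $C2^{k/4}\Lambda_k/\varepsilon=CK$.

The remainders in (9) form geometric series:
$$
\sum_k\alpha_k\mu_k=O(\delta^{1/2}\varepsilon^{5/4}),\qquad
\sum_k(\alpha_k^2+\varepsilon\mu_k)=O(\varepsilon^{3/2}),\qquad
\sum_k\varepsilon\rho_k\Lambda_k^5=O(\varepsilon\delta).
$$
Each sum is $O(\varepsilon\delta)$.

The functions $\Gamma_l$ are Schwartz functions, so the fields $\Gamma_l(p/\rho_k)(c_l\cdot p)f_{c_l}$ are bounded and Lipschitz in $x$, uniformly in $k$. Evaluating all of them at the initial point of the period thus costs only $O(\varepsilon^2(1+k_*)^2)=O(\varepsilon^{3/2})$.

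By (7) and (8), the leading terms telescope to
$$
-\frac\varepsilon2\Big(\Phi\Big(\frac p{2\rho_{k_*}}\Big)-\Phi\Big(\frac p\delta\Big)\Big)f_{p^\perp}
=-\frac\varepsilon2f_{p^\perp}+O(\varepsilon\delta).
$$
Here we used $2\rho_{k_*}>1/\delta$, $\Phi(0)=1$, and the boundedness of $\|z\|\,|\Phi(z)|$. The drift in (4) is cancelled, and $E_L(h)=O(\delta)$. ∎

## D Proof of Theorem 3

*Step 1. We apply Theorem 2 on dyadic shells of commands.*

Choose a smooth $\chi\ge0$ supported in $\{1/2<\|a\|<2\}$ with $\sum_{k\in\mathbb Z}\chi(2^ka)=1$ for $a\ne0$. Let $\tilde\chi$ be smooth, equal to $1$ on this annulus, and supported in $\{1/4<\|a\|<4\}$. For $k\ge0$, put
$$
\chi_k(a)=\chi(2^ka/L),\quad\tilde\chi_k(a)=\tilde\chi(2^ka/L),\quad
\sigma_k=4^{-k},\quad\varepsilon_k=\varepsilon\sigma_k^8,\quad\tau_k=\varepsilon_k\sigma_k^3 .
$$
The data
$$
f_i^{(k)}=\sigma_k\tilde\chi_k(a)f_i,\qquad a_i^{(k)}=\sigma_k^2\chi_k(a)a_i,\qquad a_{ij}^{(k)}=\sigma_k\chi_k(a)a_{ij}
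$$
belong to a class $\mathcal B_{L'}$ independent of $k$. Their reference velocity is $\sigma_k^3\chi_k(a)v$.

Let $h_k$ be the law of Theorem 2 with period $\varepsilon_k$ and $K=1/\varepsilon_k$. For system (1), one period of the control $\sigma_k\tilde\chi_k(a)h_k(a^{(k)},t)$ produces the displacement
$$
\tau_k\chi_k(a)v+O(\sqrt\varepsilon\,\tau_k\sigma_k). \tag{13}
$$
Define $h$ by rescaling this period to the interval $[1-2^{-k},1-2^{-k-1}]$ for each $k$. On this interval the amplitude is $O(2^{-k}\sqrt\varepsilon)$ and the sensitivity is $O(1)$. Hence $h$ is continuous and Lipschitz in $a$, and $\|h\|\le C\sqrt\varepsilon\|a\|$.

*Step 2. We prove (6).*

For small $\varepsilon$, the last bound implies that $\|a(x(t))\|$ changes by a factor less than $2$ during a period. So only indices with $2^k\|a^0\|/L\in(1/8,8)$ act, and there are at most six of them.

Put $\tau(a)=\sum_k\tau_k\chi_k(a)$. For the acting indices, $\tau_k=O(\tau(a^0))$ and $\sigma_k=O(\|a^0\|)$. The fields $\chi_k(a)v$ are Lipschitz uniformly in $k$, because $\|v\|=O(\|a\|)$. Composing (13), we obtain
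$$
x(1)=x^0+\tau(a^0)v(x^0)+O\big((\sqrt\varepsilon+\tau(a^0))\,\tau(a^0)\|a^0\|\big).
$$
Since $\tau\le\varepsilon$, this is (6).

*Step 3. We deduce the assertions for gradient commands.*

Cut off the data outside a compact neighborhood of $\mathcal L$ in $D$, and choose $L$ accordingly. For small $\varepsilon$, a solution starting in $\mathcal L$ stays in this neighborhood for one period. On $\mathcal L$ we have $\|a\|\le C\|\nabla P\|$, so (6) and Taylor's formula give
$$
P(x(1))\le P(x^0)-\tfrac12\gamma\,\tau(a^0)\|\nabla P(x^0)\|^2
$$
whenever $a^0\ne0$. Critical points of $P$ are equilibria.

Thus $\mathcal L$ is invariant under the period map. The function $\tau$ is bounded below away from $a=0$, so summing the last inequality gives $\nabla P(x(k))\to0$. For $t\in[k,k+1]$ we have $\|x(t)-x(k)\|=O(\|a(x(k))\|)$, and therefore $\nabla P(x(t))\to0$.

A local minimizer $x^*$ that is an isolated critical point is a strict local minimizer. Near it, $P-P(x^*)$ is a strict Lyapunov function for the continuous period map. The bound $\|h\|\le C\sqrt\varepsilon\|a\|$ controls the motion between integer times, so $x^*$ is asymptotically stable. ∎
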